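# Finite Convergence of Sums of Squares Relaxations of Randomly Perturbed Polynomial Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima proved that the sums of squares relaxations of a polynomial SDP (semidefinite program) over the unit ball converge to its optimal value. We show that, for every feasible problem of this kind, a small random perturbation makes the convergence finite, and we bound the order needed. Subtract $u^Tx$ from the objective function and add $\varepsilon I$ to the constraint matrix, where $u$ and $\varepsilon$ are independent and uniform in the ball of radius $\sigma\le1$ and in $[0,\sigma]$. The relaxation of order $p$ then fails to be exact with probability $O(\log^2p/(\sigma^2p))$. No constraint qualification is assumed, and the constant depends only on the dimensions, the degree and a bound on the coefficients. Under a Lipschitz error bound with constant $\kappa$, it suffices to perturb the objective function. The failure probability is then $O(\kappa\log p/(\sigma p))$ and the mean error is $O(\kappa^2\log p/(\sigma p^3))$. All three powers of $p$ are optimal. Moreover, for any fixed feasible problem and all $u$ outside an algebraic hypersurface, some relaxation attains the optimal value if and only if an optimal solution is a Karush–Kuhn–Tucker point.

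**Key words.**

Polynomial Matrix Inequality, Sums of Squares Relaxation, Finite Convergence, Smoothed Analysis, Penalty Function, Lagrange Multiplier, Error Bound.

## 1 Introduction

Let $a(x)$ be a real polynomial in $x\in\mathbb R^n$, let $A(x)$ be an $m\times m$ symmetric polynomial matrix, and let $B$ be the closed unit ball. We consider the polynomial SDPs

$$P(u):\quad\text{minimize } a(x)-u^Tx\quad\text{subject to } A(x)\succeq O,\ x\in B$$

with a parameter $u\in\mathbb R^n$. Their common feasible region $C$ is assumed nonempty. Kojima [11, Theorem 4.3] proved that the values of a sequence of SOS (sums of squares) relaxations converge to the optimal value of such a problem; see also [7, 19]. We call a relaxation *exact* if it attains this value.

Our aim is to replace convergence by exactness for almost all perturbations, and to determine how large the relaxation must be. The relaxation *of order $p$* uses squares of polynomials of degree at most $p$. We prove the following.

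1. For every feasible problem, let $u$ and $\varepsilon$ be independent and uniform in $\sigma B$ and $[0,\sigma]$, where $0<\sigma\le1$, and replace $A$ by $A+\varepsilon I$. The relaxation of order $p$ is exact except with probability $O(\log^2p/(\sigma^2p))$ (Theorem 5.3).
2. Suppose that the constraint has a Lipschitz error bound with constant $\kappa\ge1$, and that $|u|\le1$. Then order $O((\kappa/\delta)\log(2\kappa/\delta))$ is exact for $P(u)$, where $\delta>0$ is the distance, capped at 1, from $u$ to a complex algebraic hypersurface of bounded degree (Theorem 4.4). For $u$ uniform in $\sigma B$, the failure probability is $O(\kappa\log p/(\sigma p))$ and the mean error is $O(\kappa^2\log p/(\sigma p^3))$ (Theorem 5.3).
3. The powers of $p$ in these estimates cannot be improved, even if the constants may depend on the instance (Theorem 5.5).
4. For every feasible problem and every $u$ outside the hypersurface, some relaxation is exact if and only if an optimal solution is a KKT (Karush–Kuhn–Tucker) point. This holds for all the sparse supports allowed in [11] (Theorem 4.5).

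Earlier work has sharpened Kojima's theorem in two ways. The first concerns the worst-case error. Huang [8] gave a polynomial rate for matrix constraints. For scalar constraints, Blomenhofer *et al.* [1] announced, with formally verified proofs, the optimal rates $\log^4p/p^2$ in general, $p^{-2}$ under a Lipschitz error bound, and $p^{-4}$ under linear independence of the active gradients. These rates do not give exactness. Our second result shows that, under an error bound, the mean error is smaller than the optimal worst-case error by almost a factor $p$.

The second way concerns finite convergence. Nie [14] proved it for scalar constraints, and Huang and Nie [10] for matrix constraints, under nondegeneracy, strict complementarity and second order sufficiency. These conditions are generic when the constraint may be perturbed freely [5]. For a structured constraint, however, nondegeneracy can fail on an open set of objective functions, even after a shift by $\varepsilon I$. These theorems give no bound on the order. For scalar constraints under the same three conditions, Huang [9] obtained an explicit bound, which is exponential in a power of the inverse conditioning parameters. We assume none of the three conditions.

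Generic linear perturbations over regular sets were studied by Lee and Pham [13], and generic shifts of scalar constraints by Bolte, Hochart and Pauwels [3]. Our probabilistic model is that of smoothed analysis [20]. An average-case and smoothed analysis of the SOS error on the sphere appears in [22].

Section 2 shows how to turn a local certificate into a global one. Section 3 derives approximate certificates from an exact penalty function. Section 4 constructs a local certificate by letting the Lagrange multiplier of $P(u)$ vary with $x$, and proves the two theorems on exactness. Section 5 treats random perturbations and gives the lower bounds.

## 2 Sums of squares certificates

### 2.1 Symbols and notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ and for the operator norm, and $\|\cdot\|$ for the Frobenius norm. We put $X\bullet Y=\operatorname{Trace}X^TY$. Transposes never involve conjugation. For a polynomial $g$, $\|g\|_1$ is the sum of the absolute values of its coefficients. The Chebyshev polynomial of degree $l$ is $T_l$.

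Let $d\ge2$ bound the degrees of $a$ and $A$. Unless stated otherwise, $K$ and $c$ denote positive constants that depend only on $n,m,d$ and an upper bound for $|u|$ and for the absolute values of the coefficients of $a$ and $A$. They may change from line to line.

Let $M_p$ be the convex cone of polynomials

$$\chi_0+\chi_1\,(1-x^Tx)+W\bullet A, \tag{1}$$

where $\chi_0,\chi_1$ are sums of squares of polynomials of degree at most $p$, and $W$ is a sum of matrices $H^TH$ with $\deg H\le p$. Let $\zeta(u)$ be the optimal value of $P(u)$, and define

$$f_u=a-u^Tx-\zeta(u),\qquad \eta_p(u)=\sup\{\eta: a-u^Tx-\eta\in M_p\},\qquad p^*(u)=\inf\{p:f_u\in M_p\}.$$

Thus $\eta_p(u)\le\zeta(u)$ is the value of the relaxation of order $p$, and this relaxation is exact if and only if $p\ge p^*(u)$.

The relaxations in [11] are more general. There the polynomials that are squared in $W,\chi_1,\chi_0$ have their exponents in prescribed finite sets $\mathcal G_p,\widetilde{\mathcal G}_p,\widehat{\mathcal G}_p$. We call three increasing sequences of such sets *admissible* if the last two exhaust $\mathbb Z^n_+$, and $\bigcup_p\mathcal G_p$ contains $0$ and all finite sums of exponents occurring in $A$. These are the assumptions of [11, Theorem 4.3].

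Put $G(x)=\operatorname{diag}(A(x),1-x^Tx)$. If $R(x)$ is a polynomial matrix with $m+1$ rows and degree at most $p$, then $RR^T\bullet G\in M_p$. A point $y\in C$ is a *KKT point* of $P(u)$ with multiplier $\Lambda\succeq O$ if

$$\Lambda\bullet G(y)=0,\qquad \nabla(f_u-\Lambda\bullet G)(y)=0 .$$

### 2.2 Elementary rules

We write $g\sqsubseteq h$ *at order $p$* if $h-g\in M_p$. Adding or chaining such relations does not increase the order. Multiplying one by a sum of squares of degree at most $2l$ increases the order by at most $l$.

**Lemma 2.1.**

(a) If $\deg g\le l$, then $\|g\|_1\pm g\in M_l$.

(b) If $\deg g\le d$ and $y\in B$, then $g-g(y)-\nabla g(y)^T(x-y)+K\|g\|_1|x-y|^2\in M_K$.

(c) Let $\alpha<\beta$ and $s-\alpha,\ \beta-s\in M_p$. If a univariate polynomial $q$ is nonnegative on $[\alpha,\beta]$, then $q(s)\in M_{p+\deg q\,\deg s}$.

*Proof:* (a) We have $1-x_j^2\in M_1$. Telescoping gives $1-x^{2\alpha}\in M_l$ for every monomial $x^\alpha$ of degree at most $l$. Now use $2(1\pm x^\alpha)=(1\pm x^\alpha)^2+1-x^{2\alpha}$.

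(b) Assume $\|g\|_1=1$ and put $h=x-y$. The Taylor remainder is $\sum h_ih_jg_{ij}$ with $\|g_{ij}\|_1\le K$. By (a), $-2h_ih_jg_{ij}\sqsubseteq h_i^2+h_j^2g_{ij}^2\sqsubseteq K|h|^2$.

(c) Apply the Markov–Lukács theorem and the identity

$$(\beta-\alpha)(t-\alpha)(\beta-t)=(\beta-t)^2(t-\alpha)+(t-\alpha)^2(\beta-t).$$

They give $q=q_0+q_1(t-\alpha)+q_2(\beta-t)$ with sums of squares $q_i$ of degree at most $\deg q$. Substitute $t=s$. ∎

### 2.3 From a local certificate to a global one

We call a polynomial $F(w)$, $w\in\mathbb R^n$, *dominated* if

$$F(w)=F_2(w)+\sum_{\deg w^\alpha\ge3}c_\alpha w^\alpha,\qquad \sum|c_\alpha|\le1,$$

where $F_2$ is a quadratic form with $F_2(w)\ge|w|^2$. The next lemma is a quantitative substitute for the local-global principle of Scheiderer [18], on which [10, 14] rest.

**Lemma 2.2.** Let $s,w_1,\dots,w_n$ be polynomials in $x$. Let $F$ be dominated and of degree at most $k$, where $k\ge3$, and let $S\ge1$. Suppose that $M_p$ contains

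$$s-F(w),\qquad 1+s^2\pm w_j\ \ (1\le j\le n),\qquad s+\frac1{12k},\qquad S-s .$$

Then $s\in M_{p'}$ with $p'\le p+Kk\sqrt S$, where $K$ depends only on the degrees of $s$ and the $w_j$.

*Proof:* We first eliminate $w$. The relations in this paragraph hold at order $p+Kk$. Put $z=1+s^2$ and $N=3k$. The identity

$$2z(z^2-w_j^2)=(z-w_j)^2(z+w_j)+(z+w_j)^2(z-w_j)$$

gives $w_j^2\sqsubseteq zw_j^2\sqsubseteq z^3$. Write a monomial of $F-F_2$ as $w_iw_jw^\beta$, where $w^\beta$ has degree $e\le k-2$. Replacing one factor at a time gives $w^{2\beta}\sqsubseteq z^{3e}$. Since $z^{3e}-1$ is a sum of squares,

$$\pm w_iw_jw^\beta\sqsubseteq\tfrac12(w_i^2+w_j^2z^{3e})\sqsubseteq|w|^2+z^3(z^{3e}-1)\sqsubseteq|w|^2+z^N-1 .$$

As $F$ is dominated, $-(z^N-1)\sqsubseteq F(w)\sqsubseteq s$. Hence

$$b(s)\in M_{p+Kk},\qquad\text{where } b(t)=t+(1+t^2)^N-1. \tag{2}$$

Next let $l=\lceil\pi\sqrt S\rceil$ and define the polynomial

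$$J(t)=\frac{S\,(1-T_l(1-2t/S))}{2l^2t}.$$

For $t=S\sin^2\vartheta$ with $0<\vartheta\le\pi/2$, we have $J(t)=\sin^2(l\vartheta)/(l^2\sin^2\vartheta)$. Consider the identity

$$\frac{l^2}{\sin^2(l\vartheta)}=\sum_{j=0}^{l-1}\frac1{\sin^2(\vartheta+j\pi/l)}.$$

One of the angles with $j\ge1$ is within $\pi/l$ of $\pi$. Keeping that term and the term $j=0$, we obtain $0\le J(t)\le1/(1+t)$ on $[0,S]$. Since $J(0)=1$, it follows that $J'(0)\le-1$. All roots of $J$ are real and positive, so $J(t)\ge1+|t|$ for $t\le0$.

We claim that $q(t)=t-J(t)^{4N}b(t)$ is nonnegative on $[-1/(4N),S]$. For $t\in[0,S]$ this follows from

$$0\le b(t)\le t(1+Nt)(1+t^2)^N\le t(1+t)^{3N}.$$

For $-1/(4N)\le t\le0$ we have $b(t)\le t+2Nt^2=-|t|(1-2N|t|)$, and therefore

$$q(t)\ge|t|\big((1+4N|t|)(1-2N|t|)-1\big)\ge0 .$$

Finally, $s=J(s)^{4N}b(s)+q(s)$. Apply (2) to the first term and Lemma 2.1(c) to the second. ∎

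## 3 A penalty function approach

We measure the violation of the matrix constraint by

$$\nu(x)=\max\{0,-\lambda_{\min}(A(x))\}=\max\{-\Lambda\bullet A(x):\Lambda\succeq O,\ \operatorname{Trace}\Lambda\le1\}.$$

The constraint has a *Lipschitz error bound* with constant $\kappa\ge1$ if

$$\operatorname{dist}(x,C)\le\kappa\,\nu(x)\quad\text{for every }x\in B. \tag{3}$$

By [16] and compactness, (3) holds for some $\kappa$ if $G$ satisfies Robinson's constraint qualification at every point of $C$. It does not require nondegeneracy, or even that $C$ have an interior point.

**Lemma 3.1.** Let $g$ be a polynomial, let $\mu\ge0$, and let $y$ minimize $g+\mu\nu$ over $B$. Then there are $\Lambda\succeq O$ and $\lambda\ge0$ such that

$$\operatorname{Trace}\Lambda\le\mu,\quad -\Lambda\bullet A(y)=\mu\nu(y),\quad\lambda(1-y^Ty)=0,\quad \nabla(g-\Lambda\bullet A)(y)+2\lambda y=0 .$$

*Proof:* The matrices $\Lambda\succeq O$ satisfying the first two conditions form a nonempty compact convex set $\Delta$. By Danskin's formula for the directional derivative of a maximum,

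$$\max_{\Lambda\in\Delta}\nabla(g-\Lambda\bullet A)(y)^T(x-y)\ge0\quad\text{for every }x\in B.$$

By the minimax theorem, one $\Lambda\in\Delta$ serves for all $x\in B$. Then $-\nabla(g-\Lambda\bullet A)(y)$ lies in the normal cone of $B$ at $y$, which gives $\lambda$. ∎

For scalar constraints the rate in the next lemma is known [1, Remark 2.24]. We need it for matrices and with linear dependence on $\kappa$. The proof uses a kernel of Jackson type.

**Lemma 3.2.** Assume (3). Let $f$ be nonnegative on $C$, with $\deg f\le d$ and $\|f\|_1\le K$. Then $f+K\kappa/p^2\in M_p$ for every $p\ge d$.

*Proof:* Since $f$ is $K$-Lipschitz on $B$, (3) gives $f+\mu\nu\ge0$ on $B$ with $\mu=K\kappa$. Let $z\in\mathbb R^n$ and $L>0$. Apply Lemma 3.1 to $g=f+L|x-z|^2$. The polynomial $g-\Lambda\bullet A-\lambda(1-x^Tx)$ is nonnegative and stationary at $y$. It is therefore the sum of a nonnegative constant, of $(L+\lambda)|x-y|^2$, and of the first order Taylor remainder of $f-\Lambda\bullet A$ at $y$. Since $\|f-\Lambda\bullet A\|_1\le K\kappa$, Lemma 2.1(b) shows that, for a suitable $L=K\kappa$,

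$$f+L|x-z|^2\in M_K\quad\text{for every }z\in\mathbb R^n. \tag{4}$$

For odd $l$, let $\psi(t)$ be the multiple of $(T_l(t/3)/t)^4$ with integral 1 over $[-3,3]$. On this interval,

$$|T_l(t/3)|=|\sin(l\arcsin(t/3))|\le\min\{1,l|t|\},$$

and $|T_l(t/3)|\ge l|t|/5$ if $|t|\le1/l$. Before normalization, the integral is thus at least $cl^3$ and the second moment is at most $Kl$. Hence $e=\int_{-3}^3t^2\psi(t)\,dt\le K/l^2$.

The univariate polynomials

$$m_0(t)=\int_{-2}^2\psi(t-z)\,dz,\qquad m_2(t)=\int_{-2}^2(t-z)^2\psi(t-z)\,dz$$

are sums of squares. On $[-1,1]$ they satisfy $1-e\le m_0\le1$ and $m_2\le e$. From here on, all relations hold at order $Kl$. By Lemma 2.1(a) and (c),

$$m_0(x_i)\sqsubseteq1,\qquad m_2(x_i)\sqsubseteq e,\qquad(1-m_0(x_i))^2\sqsubseteq e^2 .$$

Multiply (4) by the square $\prod_i\psi(x_i-z_i)$ and integrate over $z\in[-2,2]^n$. By Gaussian quadrature, the integral is a finite sum with positive weights. With $\Theta=\prod_im_0(x_i)$ we obtain

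$$0\sqsubseteq\Theta f+L\sum_im_2(x_i)\prod_{j\ne i}m_0(x_j)\sqsubseteq\Theta f+Lne .$$

Since $1-\Theta=\sum_i(1-m_0(x_i))\prod_{j<i}m_0(x_j)$, we also have

$$(1-\Theta)^2\sqsubseteq n\sum_i(1-m_0(x_i))^2\prod_{j<i}m_0(x_j)^2\sqsubseteq n^2e^2 .$$

Therefore $-(1-\Theta)f\sqsubseteq(1-\Theta)^2/(2e)+ef^2/2\sqsubseteq Ke$. Adding gives $f+K\kappa/l^2\in M_{Kl}$, which proves the lemma for $p\ge K$. The remaining orders are covered by Lemma 2.1(a). ∎

## 4 A dual approach

### 4.1 Lagrange multipliers as algebraic functions

A holomorphic function $g$ is *algebraic of degree at most $D$* if $P(z,g(z))\equiv0$ for a nonzero polynomial $P$ of degree at most $D$. Inequalities of the following type are due to Roytwarf and Yomdin [17] and Brudnyi [4]. We include a proof of the version that we need.

**Lemma 4.1.** Let $L\ge1$. Let $g$ be holomorphic on $\mathcal D=\{z\in\mathbb C^n:|z|<2L\}$ and algebraic of degree at most $D$. With $K$ depending only on $n,D,L$:

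(a) $\max_{|z|\le L}|g|\le K\max_B|g|$.

(b) If $g$ has no zero, then $\max_{|z|\le L}|g|\le K|g(0)|$.

*Proof:* Consider a sequence $g_i$ of such functions with $\max_B|g_i|=1$. For (a), it suffices to find a locally uniformly bounded subsequence. Normalize the polynomials $P_i(z,y)$ and pass to a subsequence converging to $P\ne0$. Let $Y$ be the zero set of the leading coefficient of $P$ with respect to $y$.

Let $V\subset\mathcal D\setminus Y$ be a closed ball. For each sufficiently large $\varrho$, $P$ has no zero on $V\times\{|y|=\varrho\}$, and so neither has $P_i$ for large $i$. Then $|g_i|$ omits the value $\varrho$ on $V$. Hence a sequence that is bounded at one point of $V$ is uniformly bounded on $V$.

The set $\mathcal D\setminus Y$ is connected and meets $B$, so the sequence is locally uniformly bounded there. Each point of $Y\cap\mathcal D$ is the center of a small complex disc whose boundary avoids $Y$. The maximum principle on nearby translates of this disc extends the local bound across $Y$. This proves (a).

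By Montel's theorem, a further subsequence converges locally uniformly to a function that is not identically zero. If the $g_i$ have no zeros, the limit has none by Hurwitz's theorem. Thus $g_i(0)$ cannot tend to 0, which proves (b). ∎

The function $\varphi(u)=-\zeta(u)=\max_{x\in C}(u^Tx-a(x))$ is convex, and every optimal solution of $P(u)$ is a subgradient of $\varphi$ at $u$. Let $\mathcal K$ be the set of $u$ for which some optimal solution is a KKT point. For $u\in\mathcal K$, choose an optimal solution $\bar x(u)$ and a square matrix $R(u)$ such that $R(u)R(u)^T$ is a multiplier at $\bar x(u)$, with $\|R(u)\|$ as small as possible. Put $\bar x=0$ and $R=O$ outside $\mathcal K$.

We use standard facts of semialgebraic geometry [2]. The above choice can be made semialgebraically, jointly in $u$ and the coefficients of $a$ and $A$. By the Tarski–Seidenberg theorem, all the sets and functions involved then have *bounded complexity*: the number and degrees of the polynomials describing them are bounded in terms of $n,m,d$.

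A set of bounded complexity with empty interior lies in the zero set of a nonzero polynomial of bounded degree, namely the product of the nonzero polynomials describing it. This applies to the boundary of a semialgebraic set, and to the graph and the set of discontinuities of a semialgebraic function.

Let $e_1(u),\dots,e_n(u)$ be the elementary symmetric functions of the eigenvalues of $\nabla^2\varphi(u)$, taken to be 0 where $\varphi$ is not twice differentiable. Let $\mathcal F$ consist of $\varphi$, the $e_j$, and the entries of $\bar x$ and $R$.

**Lemma 4.2.** There is a nonzero real polynomial $\Pi$, of degree bounded in terms of $n,m,d$, with the following property. Put

$$\delta(u)=\min\big\{1,\ \operatorname{dist}(u,\{z\in\mathbb C^n:\Pi(z)=0\})\big\},$$

and let $u\in\mathcal K$ satisfy $\Pi(u)\ne0$.

(a) Each function in $\mathcal F$ extends holomorphically from the real to the complex open ball of radius $\delta(u)$ about $u$. The extension is algebraic of bounded degree, and is either identically zero or nowhere zero.

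(b) The real ball lies in $\mathcal K$. On it, $\bar x=\nabla\varphi$ is the unique optimal solution.

*Proof:* For each $g\in\mathcal F$, take a nonzero squarefree polynomial $P_g(u,y)$ of bounded degree vanishing on its graph. Take also a nonzero polynomial of bounded degree vanishing on the boundary of $\mathcal K$ and at all discontinuities of the functions in $\mathcal F$. Multiply the latter by the discriminants and the nonzero coefficients of all the $P_g$ with respect to $y$. Call the product $\Pi$.

On the complex ball, the roots of $P_g$ are holomorphic functions with pairwise distinct values. If the constant coefficient of $P_g$ is a nonzero polynomial, no root vanishes. Otherwise one root is identically zero and the others never vanish. Being continuous on the real ball, $g$ coincides there with one root. This proves (a).

The real ball does not meet the boundary of $\mathcal K$, and $\varphi$ is differentiable on it by (a). This proves (b). ∎

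We fix $\Pi$ and $\delta$ from now on.

### 4.2 A local certificate

The idea is to use at the point $x$ the multiplier of $P(u+v)$, where $v$ solves $x=\bar x(u+v)+\theta v$. This is the Minty parametrization of the graph of $\nabla\varphi$. The resulting Lagrangian is bounded below by a convex conjugate function, so no second order assumption is needed.

The Hessian of $\varphi$ may have eigenvalues of very different sizes. To avoid a loss from this, we normalize a sublevel set by John's ellipsoid, as is customary for the Monge–Ampère equation [6].

**Lemma 4.3.** Let $u\in\mathcal K$ and $\Pi(u)\ne0$, and write $\delta=\delta(u)$ and $x^*=\bar x(u)$. Let $\mu\ge1$ satisfy $\|R(u+v)\|^2\le\mu$ for all real $v$ with $|v|\le\delta/2$. Then there are a number $t\in[c\delta^2/\mu,1]$, an invertible matrix $N$ with $|N|\le1$, and a real polynomial matrix $\widetilde R(x)$ of degree at most $K\log(2\mu/\delta)$ such that

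$$s=f_u/t,\qquad w=N(x-x^*)/t$$

have the following properties.

(a) $|w_j|\le s+1/4$ on $C$ for every $j$.

(b) $s-\widetilde R\widetilde R^T\bullet G/t=F(w)$ for a dominated polynomial $F$.

*Proof:* *Step 1: the Lagrangians.* By Lemma 4.1(a), $|\bar x(u+v)|\le K$ and $\|R(u+v)\|^2\le K\mu$ for complex $v$ with $|v|\le\delta/2$. Put

$$\ell_v(x)=a(x)-(u+v)^Tx+\varphi(u+v)-R(u+v)R(u+v)^T\bullet G(x).$$

This polynomial and its gradient vanish at $\bar x(u+v)$. For real $v$ these are the KKT conditions, and they extend to complex $v$ by the identity theorem. Hence there is $\theta=c/\mu\le1$ such that, for complex $v$ and $h$,

$$|\ell_v(\bar x(u+v)+h)|\le\frac{|h|^2}{2\theta}\qquad(|v|\le\delta/2,\ |h|\le1). \tag{5}$$

*Step 2: normalization.* Define

$$b(v)=\varphi(u+v)-\varphi(u)-v^Tx^*+\tfrac\theta2v^Tv,\qquad r=\frac{\delta}{2n+3},\qquad\tau=\frac{\theta r^2}2 .$$

On $\mathbb R^n$, $b$ is convex and $b(v)\ge\theta|v|^2/2$. So $\Omega=\{v\in\mathbb R^n:b(v)\le\tau\}$ is a convex body in $rB$ containing 0. By John's theorem there are $v_0$ and a symmetric positive definite $Q$ with

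$$v_0+QB\subset\Omega\subset v_0+nQB .$$

Thus $|v_0|\le r$, $|Q|\le r$, $|Q^{-1}v_0|\le n$ and $Q^{-1}\Omega\subset2nB$.

The function $b(v_0+Qz)/\tau$ is holomorphic for $|z|<2(n+1)$, is algebraic of bounded degree, and takes values in $[0,1]$ on $B$. By Lemma 4.1(a) with $L=n+1$, the function $\beta(\xi)=b(Q\xi)/\tau$ is bounded by a constant $K_1\ge1$ on the complex unit ball. It vanishes to second order at 0, so the Schwarz lemma gives

$$|\beta(\xi)|\le K_1|\xi|^2\qquad(\xi\in\mathbb C^n,\ |\xi|\le1). \tag{6}$$

We claim that $\nabla^2\beta(0)\succeq cI$. We have $\det\nabla^2b(v)=\theta^n+\sum_j\theta^{n-j}e_j(u+v)$, and every $e_j$ is nonnegative at real points. Lemma 4.1(b), applied to those $e_j$ that are not identically zero on the ball, gives

$$\det\nabla^2\beta\le K\det\nabla^2\beta(0)\quad\text{on }Q^{-1}\Omega .$$

If $y$ is real and $|y|<1/(2n)$, then $\beta(\xi)-y^T\xi$ is positive on the boundary of $Q^{-1}\Omega$ and vanishes at 0. It has an interior minimum, at which $\nabla\beta=y$. By the area formula,

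$$c\le\int_{Q^{-1}\Omega}\det\nabla^2\beta\le K\det\nabla^2\beta(0).$$

Since $O\preceq\nabla^2\beta(0)\preceq2K_1I$ by (6), the claim follows.

*Step 3: a holomorphic multiplier.* Cauchy's estimates bound the third derivatives of $\beta$ by $K$ on $|\xi|\le1/2$. Together with the claim, this lets us apply the inverse function theorem with uniform constants. We obtain a constant $c_1\in(0,1]$ and a holomorphic map $\xi(y)$ on $|y|<c_1$, real for real $y$, such that

$$\nabla\beta(\xi(y))=y,\qquad\xi(0)=0,\qquad|\xi(y)|\le1/2 .$$

Put $v=Q\xi(y)$ and $X(y)=x^*+\tau Q^{-1}y$. The equation $\nabla\beta(\xi)=y$ says precisely that

$$X(y)=\bar x(u+v)+\theta v .$$

In particular, $|X(y)|\le K$. Define

$$\Phi(y)=\big(f_u(X(y))-R(u+v)R(u+v)^T\bullet G(X(y))\big)/\tau .$$

The definitions of $\ell_v$ and $b$, and the equality $v^T(X(y)-x^*)=\tau\,\xi(y)^Ty$, give

$$\Phi(y)=\big[\xi(y)^Ty-\beta(\xi(y))\big]+\big[\ell_v(X(y))+\tfrac\theta2v^Tv\big]/\tau .$$

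By (5), $|\ell_v(X(y))|\le\theta|v|^2/2\le\tau$. Hence $|\Phi|\le K$ on the complex ball $|y|<c_1$.

For real $y$, the second bracket is nonnegative. The first is the maximum of the concave function $\xi^Ty-\beta(\xi)$ over real $\xi$. Evaluating this function at $y/(2K_1)$ and using (6), we obtain

$$\Phi(0)=0,\qquad\Phi(y)\ge\frac{|y|^2}{4K_1}\qquad(y\in\mathbb R^n,\ |y|<c_1). \tag{7}$$

*Step 4: truncation.* Let $k=2+\lceil\log_2(\mu/\tau)\rceil\le K\log(2\mu/\delta)$. Let $R_k(y)$ be the Taylor polynomial of degree $k$ of $R(u+Q\xi(y))$ at 0. It has real coefficients, and its error is at most $K\sqrt\mu\,2^{-k}$ for $|y|\le c_1/2$.

Replace $R(u+v)$ by $R_k(y)$ in the definition of $\Phi$, and call the resulting polynomial $\Phi_k$. For $|y|\le c_1/2$,

$$|\Phi_k|\le K+K\mu2^{-k}/\tau\le K .$$

Moreover, $\Phi_k$ and $\Phi$ agree to second order at 0. By (7) and Cauchy's estimates, for small $\lambda>0$ the polynomial $F(w)=4K_1\lambda^{-2}\Phi_k(\lambda w)$ has no constant or linear term, has quadratic part at least $|w|^2$, and has higher coefficients of total absolute value at most $K\lambda$. Fix a constant $\lambda\le1$ for which $F$ is dominated. Then (b) holds with

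$$t=\frac{\lambda^2\tau}{4K_1},\qquad N=\frac{\lambda Q}{4K_1},\qquad\widetilde R(x)=R_k\big(Q(x-x^*)/\tau\big).$$

For (a), let $x\in C$. For every real $v$, the inequality $(u+v)^Tx-a(x)\le\varphi(u+v)$ implies $f_u(x)\ge v^T(x-x^*)-b(v)$. With $v=Q\xi$ this reads

$$f_u(x)/\tau\ge\lambda\,\xi^Tw-\beta(\xi).$$

Take for $\xi$ the $j$th unit vector multiplied by $\pm\lambda/(4K_1)$. By (6), we obtain $s\ge\pm w_j-1/4$. ∎

### 4.3 Exactness of the SOS relaxations

**Theorem 4.4.** Assume (3). If $|u|\le1$ and $\Pi(u)\ne0$, then

$$p^*(u)\le K\,\frac{\kappa}{\delta(u)}\log\frac{2\kappa}{\delta(u)} .$$

*Proof:* Let $|u'|\le2$. By (3), every optimal solution $y$ of $P(u')$ minimizes $f_{u'}+K\kappa\nu$ over $B$. Lemma 3.1 gives a KKT multiplier $\operatorname{diag}(\Lambda,\lambda)$ with $\operatorname{Trace}\Lambda\le K\kappa$. Also $\lambda\le K\kappa$, because $\lambda>0$ forces $|y|=1$. Hence Lemma 4.3 applies with $\mu=K\kappa$. It gives $t\ge c\delta^2/\kappa$ and $\deg F\le k$ for some integer $k$ with $3\le k\le K\log(2\kappa/\delta)$.

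The polynomials $ts=f_u$ and $t(s+1/4\pm w_j)$ are nonnegative on $C$. They have degree at most $d$ and coefficients bounded by $K$. By Lemma 3.2,

$$s+\frac1{12k}\in M_p,\qquad s+\frac34\pm w_j\in M_p\qquad\text{if }p\ge K\sqrt{\kappa k/t}.$$

Adding $(s-1/2)^2$ gives $1+s^2\pm w_j\in M_p$. Furthermore, $s-F(w)$ has order at most $K\log(2\kappa/\delta)$ by Lemma 4.3(b), and $K/t-s\in M_d$ by Lemma 2.1(a). Lemma 2.2 now yields

$$p^*(u)\le K\Big(\sqrt{\kappa k/t}+\log(2\kappa/\delta)+k/\sqrt t\Big)\le K(\kappa/\delta)\log(2\kappa/\delta).\qquad∎$$

The next theorem needs no error bound and allows sparse supports. Its proof inserts a Lagrange multiplier into the penalty function of [11]. The necessity of the KKT conditions is known for scalar constraints [14].

**Theorem 4.5.** If $\Pi(u)\ne0$, the following are equivalent.

(i) An optimal solution of $P(u)$ is a KKT point.

(ii) $p^*(u)<\infty$.

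(iii) For all admissible sequences of supports, the relaxations of $P(u)$ are exact for all large $p$.

*Proof:* Clearly (iii) implies (ii). Assume (ii), and write $f_u=\chi_0+W\bullet G$ with sums of squares $\chi_0$ and $W$. At an optimal solution $x^*$, the globally nonnegative functions $\chi_0(x)$ and $W(x)\bullet G(x^*)$ vanish, and so do their gradients. Thus $W(x^*)$ is a KKT multiplier, and (i) holds.

Assume (i). In the rest of the proof, constants may depend on all the data. The optimal solution $x^*$ is unique by Lemma 4.2. Put $h=x-x^*$. By Lemma 4.3, the polynomial $f_u-\widetilde R\widetilde R^T\bullet G$ has zero value, zero gradient and positive definite Hessian at $x^*$.

*Step 1: a multiplier that depends only on $G(x)$.* Write $G_0=G(x^*)$, $R_0=\widetilde R(x^*)$ and $Y=(DG(x^*)h)R_0$. Complementarity gives $G_0R_0=O$. For any polynomial matrix $V=R_0+V_1+O(|h|^2)$, with $V_1$ linear in $h$, it follows that

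$$VV^T\bullet G=R_0R_0^T\bullet G+\big[2V_1\bullet Y+V_1\bullet G_0V_1\big]+O(|h|^3). \tag{8}$$

Choose $\omega\ge\max_B|G|$ and an integer $q\ge1$, and put $H=G_0+(\omega/q)I$. Completing the square shows that, for $V=\widetilde R$, the bracket in (8) is at least $-Y\bullet H^{-1}Y-K|h|^2/q$.

Now take $V=(I-G/\omega)^qR_0$. Then $V_1=-UY$, where $U=\omega^{-1}\sum_{j=0}^{q-1}(I-G_0/\omega)^j$. The matrices $U$ and $G_0$ commute, and $O\preceq G_0U\preceq I$. Also $U\succeq H^{-1}$, because $(1-t)^q\le1/(1+qt)$ on $[0,1]$. The bracket is therefore at most $-Y\bullet UY\le-Y\bullet H^{-1}Y$.

Consequently, for a fixed large $q$, the polynomial $f_u-VV^T\bullet G$ also has zero value, zero gradient and positive definite Hessian at $x^*$. Split $VV^T\bullet G=\ell_1+\ell_2$, where

$$\ell_1=W_1\bullet A,\qquad W_1=(I-A/\omega)^q\Lambda_1(I-A/\omega)^q,\qquad\ell_2=\chi\,(1-x^Tx).$$

Here $\Lambda_1\succeq O$ is the leading $m\times m$ block of $R_0R_0^T$, and $\chi$ is a square. Both $\ell_i$ are nonnegative on $C$ and vanish at $x^*$.

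*Step 2: positivity on $B$.* Let $\rho_1$ and $\rho_2$ be positive multiples of $\|A(x)-A(x^*)\|^2$ and $|h|^2$ that are at most 1 on $B$. Then $|\ell_i|\le K\sqrt{\rho_i}$ on $B$; for $i=1$ this uses that $\ell_1$ is a polynomial in the entries of $A(x)$. Put

$$g_l=f_u-(1-\rho_1)^{2l}\ell_1-(1-\rho_2)^{2l}\ell_2 .$$

Then $g_l\to f_u$ uniformly on $B$. Also, $g_l$ is at least $f_u-\ell_1-\ell_2$ on $C$, and agrees with it to second order at $x^*$. So we can fix $l$ with $g_l>0$ on $C\setminus\{x^*\}$. By compactness, $g_l\ge c|h|^2$ on an open set $\mathcal O\supset C$.

Consider Kojima's penalty function

$$\phi_j=-(I-A/\omega)^{2j}\bullet A=-\sum_i(1-\lambda_i/\omega)^{2j}\lambda_i,$$

where the $\lambda_i$ are the eigenvalues of $A(x)$. As $j\to\infty$, its negative part tends to 0 uniformly on $B$, and it tends to $+\infty$ uniformly on the compact set $B\setminus\mathcal O$. We have $\rho_1\le K|h|^2$ on $B$ and $\rho_1\ge c$ on $B\setminus\mathcal O$. Hence, for a large $j$ and some $\gamma>0$,

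$$g=g_l+\rho_1\phi_j\ge\gamma|h|^2\quad\text{on }B .$$

*Step 3: a certificate for $g$.* The value and gradient of $g$ vanish at $x^*$. Its quadratic part is at least $\gamma|h|^2$ in all directions pointing into $B$. These include an open half-space, so the inequality holds in every direction.

For small $\lambda>0$, the polynomial $s=g/(\gamma\lambda^2)$ is therefore dominated as a function of $w=h/\lambda$. On $B$ we have $s\ge|w|^2$, and hence $1+s^2\pm w_i>0$. By Putinar's theorem [15], every polynomial that is positive on $B$ has the form (1) with $W=O$. So Lemma 2.2, applied with the zero matrix in place of $A$, shows that $g$ has this form too. Finally,

$$f_u=g+(1-\rho_2)^{2l}\chi\,(1-x^Tx)+\big[(1-\rho_1)^{2l}W_1+\rho_1(I-A/\omega)^{2j}\big]\bullet A .$$

The matrix in brackets is a sum of squares of matrices whose entries are polynomials in the entries of $A(x)$. Their exponents lie in $\mathcal G_p$ for all large $p$. This proves (iii). ∎

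Condition (i) can fail on an open set. For example, it fails for all $u<1$ when $n=m=1$, $a=x$ and $A=x^3$. This is why the constraint must also be perturbed in the general case.

## 5 Random perturbations

### 5.1 Upper bounds

Throughout this section, $0<\sigma\le1$ and $u$ is uniformly distributed in $\sigma B$. We begin with a standard estimate for neighborhoods of a hypersurface.

**Lemma 5.1.** $\Pr[\delta(u)\le t]\le Kt/\sigma$ for every $t>0$.

*Proof:* We may assume $t<1$. Let $D$ be the bound on $\deg\Pi$. Choose a finite set $E$ of real unit vectors on which no nonzero form of degree at most $D$ vanishes identically. For such forms, the maximum modulus on the complex unit ball is at most $K$ times that on $E$.

Let $L\ge1$. Suppose that, for each $e\in E$, the polynomial $\lambda\mapsto\Pi(u+\lambda e)$ has no complex root with $|\lambda|\le Lt$. Then $\Pi(u)\ne0$. By factorization, the coefficient of $\lambda^j$ has modulus at most $2^D|\Pi(u)|(Lt)^{-j}$. Applying the choice of $E$ to the homogeneous parts of $\Pi(u+\cdot)$ gives

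$$|\Pi(u+z)-\Pi(u)|\le K|\Pi(u)|/L\qquad(z\in\mathbb C^n,\ |z|\le t).$$

For a large constant $L$, this implies $\delta(u)>t$.

On almost every real line parallel to $e$, the restriction of $\Pi$ is nonzero. The points of such a line within distance $Lt$ of a complex root have total length at most $2DLt$. Fubini's theorem and a sum over $E$ finish the proof. ∎

For $\varepsilon\ge0$, let $C_\varepsilon$, $\nu_\varepsilon$, $\zeta(u,\varepsilon)$, $\eta_p(u,\varepsilon)$ and $p^*(u,\varepsilon)$ refer to the constraint matrix $A+\varepsilon I$. Let $\kappa(\varepsilon)\in[1,\infty]$ be the best constant in (3) for this matrix.

The next lemma is a quantitative counterpart of the generic constraint qualification in [3]. Bounding a worst case by the length of a semialgebraic curve is an idea that goes back to Kurdyka [12].

**Lemma 5.2.** For $L\ge1$, the set $E_L=\{\varepsilon\ge0:\kappa(\varepsilon)>L\}$ has Lebesgue measure at most $K/L$.

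*Proof:* For $\varepsilon\in E_L$, choose $y(\varepsilon)\in B$ with

$$\operatorname{dist}(y(\varepsilon),C_\varepsilon)>L\,t(\varepsilon),\qquad\text{where }t(\varepsilon)=\nu_\varepsilon(y(\varepsilon)).$$

Then $0<t(\varepsilon)\le2$. Put $y(\varepsilon)=0$ outside $E_L$, and let $h(\varepsilon)=\operatorname{dist}(y(\varepsilon),C_\varepsilon)$ for all $\varepsilon\ge0$.

We make the choice semialgebraically, jointly in $\varepsilon$, $L$ and the data. Then $h$ and the coordinates of $y$ are bounded by 2 and have bounded complexity. They consist of a bounded number of monotone pieces, so the sum of their total variations on $[0,\infty)$ is at most $K$.

Let $\varepsilon\in E_L$ and $t=t(\varepsilon)$. Since $y(\varepsilon)\in C_{\varepsilon+t}$, we have $h(\varepsilon+t)\le|y(\varepsilon+t)-y(\varepsilon)|$. Thus

$$Lt<h(\varepsilon)\le|h(\varepsilon+t)-h(\varepsilon)|+|y(\varepsilon+t)-y(\varepsilon)| .$$

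Any disjoint family of the intervals $[\varepsilon,\varepsilon+t(\varepsilon)]$ therefore has total length at most $K/L$. By Vitali's covering lemma, there is such a family whose fivefold enlargements cover $E_L$. ∎

**Theorem 5.3.** Let $p\ge d$.

(a) If (3) holds, then

$$\Pr[p^*(u)>p]\le\frac{K\kappa\log p}{\sigma p},\qquad \mathbb E[\zeta(u)-\eta_p(u)]\le\frac{K\kappa^2\log p}{\sigma p^3}.$$

(b) Assume only that $C\ne\emptyset$. If $\varepsilon$ is uniform in $[0,\sigma]$ and independent of $u$, then

$$\Pr[p^*(u,\varepsilon)>p]\le\frac{K\log^2p}{\sigma^2p}.$$

*Proof:* The events are semialgebraic, hence measurable. Put $L=p/(K_2\log p)$ with a large constant $K_2$. We may assume $L\ge1$, since otherwise the probability bounds are trivial. By Theorem 4.4, $p^*(u)>p$ implies $\delta(u)<\kappa/L$. Lemma 5.1 gives the first estimate in (a).

The error $\zeta(u)-\eta_p(u)$ vanishes when $p^*(u)\le p$. It is always at most $K\kappa/p^2$ by Lemma 3.2. This gives the second estimate.

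For (b), apply the first estimate to $A+\varepsilon I$ for each fixed $\varepsilon$. The constants do not depend on $\varepsilon\in[0,1]$. The conditional probability of failure is at most

$$\min\Big\{1,\frac{K\kappa(\varepsilon)}{\sigma L}\Big\}\le\frac K{\sigma L}\min\{\kappa(\varepsilon),L\},$$

also when $\kappa(\varepsilon)=\infty$. By Lemma 5.2,

$$\mathbb E\min\{\kappa(\varepsilon),L\}=1+\int_1^L\Pr[\kappa(\varepsilon)>t]\,dt\le1+\frac{K\log L}\sigma .$$

Combining the last two displays proves (b). ∎

### 5.2 Lower bounds

Let $n=m=3$. For an integer $k\ge1$ and $0<b\le1$, consider

$$a=x_2+\tfrac12x_3^2,\qquad A=\operatorname{diag}\big(x_2+x_1^2-bx_3^kx_1,\ \ x_2+x_1^2+bx_3^kx_1,\ \ x_2-5x_1^2+b^2x_3^{2k}\big). \tag{9}$$

A maximum of quadratic functions is also used for the worst-case lower bound in [1, Example 2.22]. Here the obstruction must persist on a set of objective functions of positive volume. The method of bounding the multipliers on the feasible region and extrapolating them is due to Stengle [21].

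The origin is feasible, and (3) holds with $\kappa=2k+1$. Indeed, given $x\in B$, increase $x_2$ by $\nu=\nu(x)$. The new point satisfies $A\succeq O$ and has norm at most $1+\nu$. Now multiply its coordinates by $t^k,t^{2k},t$, where $t=1/(1+\nu)$. This multiplies $A$ by $t^{2k}$, brings the point into $B$, and moves it by at most $2k\nu$.

**Lemma 5.4.** There is an absolute constant $c_0\in(0,1/100]$ with the following property. Let $p\ge1$, $|u|\le1/10$, $0\le\varepsilon\le1/10$ and $e=bu_3^k$. If $0<e\le c_0/p$ and $|u_1|\le e/5$, then the problem (9) satisfies

$$\zeta(u,\varepsilon)-\eta_p(u,\varepsilon)\ge e^2/15 .$$

*Proof:* All constants in this proof are absolute. Put $y=x_2+\varepsilon$. For a number $\gamma$ independent of $x$, the objective function is

$$(1-u_2)y-u_1x_1+\tfrac12(x_3-u_3)^2+\gamma .$$

Every feasible point satisfies $y\ge x_1^2$. This follows from the first two constraints if $|x_1|\le|bx_3^k|/2$, and from the third otherwise. Hence $\zeta(u,\varepsilon)\ge\gamma-e^2/90$, and it suffices to show that $\gamma-e^2/12$ is not a feasible value of the relaxation.

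Suppose that it is, and put $x_3=u_3$ in the certificate. At points of $B$ we obtain

$$(1-u_2)y-u_1x_1+\frac{e^2}{12}\ge\sum_{i=1}^3W_{ii}\,g_i, \tag{10}$$

where $g_{1,2}=y+x_1^2\mp ex_1$ and $g_3=y-5x_1^2+e^2$. The $W_{ii}$ are nonnegative polynomials in $(x_1,y)$ of degree at most $2p$.

Substitute $y=10x_1^2+2e^2+z^2$. For real $x_1,z\in[-1/10,1/10]$, the point lies in $B$, each $g_i$ is at least $y/2$, and the left side of (10) is at most $2y$. Thus $0\le W_{ii}\le4$ on this square.

As polynomials in $(x_1,z)$, the $W_{ii}$ have degree at most $4p$. Bernstein's growth inequality, applied in each variable, bounds them by $K$ on the complex bidisc of radius $1/(20p)$. By Cauchy's estimates, they vary by at most $Kpe$ on the bidisc of radius $2e$.

Consider the two points $x_1=\pm e/\sqrt6$, $y=-e^2/6$. They lie in $B$. They correspond to $z^2=-23e^2/6$, and so to points of the smaller bidisc. At these two points each $g_i$ has modulus at most $e^2$ and mean zero. Averaging (10) over them gives

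$$-\frac{e^2}{15}\ge-(1-u_2)\frac{e^2}6+\frac{e^2}{12}\ge-Kpe^3 .$$

This is impossible if $c_0$ is small. ∎

**Theorem 5.5.** Let $\sigma\le1/10$, and let $\varepsilon$ be either 0 or uniform in $[0,\sigma]$ and independent of $u$. Write $\Delta_p=\zeta(u,\varepsilon)-\eta_p(u,\varepsilon)$.

(a) For each $p\ge1/\sigma$, the quadratic instance (9) with $k=1$ and $b=c_0/(\sigma p)$ satisfies

$$\Pr[\Delta_p>0]\ge\frac c{\sigma p},\qquad\mathbb E\,\Delta_p\ge\frac c{\sigma p^3},$$

with an absolute constant $c>0$.

(b) For each $k$, the fixed instance (9) with $b=1$ satisfies

$$\Pr[\Delta_p>0]\ge c\,p^{-1-1/k},\qquad\mathbb E\,\Delta_p\ge c\,p^{-3-1/k}$$

for all large $p$, with $c>0$ depending on $k$ and $\sigma$.

*Proof:* For (a), consider the box

$$|u_1|\le c_0/(20p),\qquad|u_2|\le\sigma/2,\qquad\sigma/4\le u_3\le\sigma/2 .$$

For (b), put $z_p=(c_0/p)^{1/k}$ and consider the box

$$|u_1|\le2^{-k}c_0/(5p),\qquad|u_2|\le\sigma/2,\qquad z_p/2\le u_3\le z_p .$$

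Each box lies in $\sigma B$ for the stated values of $p$. On it, Lemma 5.4 gives $\Delta_p\ge c/p^2$ for every $\varepsilon\in[0,\sigma]$. The estimates follow by computing the volumes. ∎

By (a), the dependence on $p$ in Theorem 5.3 is optimal up to logarithmic factors, already for three quadratic constraints in three variables. By (b), no better power of $p$ holds for all problems, even with a constant that depends on the problem.

## 6 Concluding discussions

Under the sole assumption of feasibility, the SOS relaxations of [11] converge finitely with probability one after a random perturbation with $n+1$ parameters. The perturbation preserves the block structure of $A$, and by compactness its effect on the optimal value tends to zero with $\sigma$. By weak duality, the primal SDP relaxations in Section 5 of [11] also give the optimal value whenever their SOS counterparts are exact.

The results have three limitations. They say nothing about exactness on the hypersurface $\Pi=0$. The bounds on the order concern relaxations that use all monomials up to a given degree; for general admissible supports, Theorem 4.5 gives exactness without a bound. The dependence of the constants on $n,m,d$ has not been estimated.

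We do not know whether the logarithmic factors, or one factor $1/\sigma$ in Theorem 5.3(b), can be removed. That theorem shows that $\mathbb E[(p^*)^\alpha]$ is finite for every feasible problem when $0<\alpha<1$. Theorem 5.5(b) shows that, for each $\alpha>1$, it is infinite for some problem. Whether the expected order itself is always finite remains open.
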